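# On the Hardness of Decoding Some Asymptotically Good LDPC Codes at Small Constant Noise, Assuming Learning with Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*—Maximum-likelihood (ML) decoding of linear codes is NP-hard when an adversary chooses the received word. When a channel produces it, some asymptotically good low density parity check (LDPC) codes admit exact ML decoding in expected polynomial time. We show that for other such codes the typical received word is hard, assuming that learning with errors (LWE) with polynomial modulus is hard for polynomial-size circuits. More precisely, there is an absolute constant $p_0>0$ with the following property. For every binary symmetric channel (BSC) with flipping probability $0<p\le p_0$, every $R$ below its capacity and every $0<\epsilon<1$, there is an ensemble of binary LDPC codes with bounded degrees, rate at least $R$ and linear minimum distance on which ML decoding fails with probability at most $2^{-n^{1-\epsilon}}$. Yet, under the assumption, every polynomial-size decoder that takes the code as an input succeeds with negligible probability. By Regev's theorem, an efficient decoder would give polynomial-size quantum circuits that approximate worst-case lattice problems within polynomial factors. The ensemble is specially constructed, and can be sampled in polynomial time given one integer for each length. Under the same assumption and on the same channels, we also give LDPC codes with a message bit that can be decoded in polynomial time after preprocessing of the code, but cannot be predicted without it.

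## I. Introduction

Given a binary parity-check matrix $\mathbf H$ and the output of a BSC, an ML decoder must find a codeword nearest to that output. Berlekamp, McEliece and van Tilborg [1] proved this problem NP-hard. It stays hard when the code may be preprocessed [2], and for Reed–Solomon codes [3].

These theorems concern received words that a channel may almost never produce, and Vardy [4] asked for hardness on average and for narrower classes of codes. Xu and Hassibi [5] showed that the distinction matters. Combining an ML certificate with exhaustive search, they decoded asymptotically good expander codes exactly in expected polynomial time for small $p$, with or without preprocessing. Zhao, Yuan and Liu [6] recently obtained expected linear time for every LDPC code, provided $p$ is small enough in terms of the degrees.

Much less is known in the other direction. For lattices, Ajtai [7] and Regev [8] derived average-case hardness from worst-case hardness. For binary codes it is usually just assumed, in the form of learning parity with noise (LPN). The reductions of [9], [10] derive LPN from worst-case decoding problems for codes of vanishing rate, and [11] shows obstacles to using their method at positive rate. The recent reductions of [12], [13] also start from assumptions about codes. We know of no earlier polynomial-time reduction from LWE, or from a worst-case lattice problem, to the decoding of binary LDPC codes on a fixed BSC.

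This paper gives such a reduction for every sufficiently small constant $p$. We construct an ensemble of asymptotically good LDPC codes, of rate as close to capacity as desired, for which

$$\Pr[\text{ML decoding is wrong}]\le 2^{-n^{1-\epsilon}},\qquad \Pr[\text{an efficient decoder is right}]\le n^{-\omega(1)}. \qquad (1)$$

The first bound is unconditional. The second assumes polynomial hardness of LWE and applies to decoders without preprocessing. The degrees are constants that depend on $p$ and the rate, and the sampler needs one integer of advice for each length. Under the same assumption, we show that unlimited preprocessing can make a message bit of an LDPC code efficiently decodable when it otherwise is not.

The difficulty is that LWE concerns integers, while a syndrome consists of parities. We overcome it by viewing the channel errors as tokens dropped into a pool of checks. Unless two tokens collide, the number of unsatisfied checks is the *integer* number of tokens, and the syndrome does not reveal where they came from. At constant noise and constant degree, collisions occur at a constant rate and a constant amount of information leaks from each variable. A recursion removes both defects. Finally, we attach the resulting codes to a large LDPC code that is barely undecodable, so that the hidden bits decide whether the whole word can be recovered.

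Several ingredients are adapted from other subjects. The pools are inspired by anonymous channels and additive randomized encodings [14], [15]. The control of faults follows level reduction in fault-tolerant computation [16]. The control of leakage uses the second moment method for random paths [17], [18]. We also use the decryption rule of [19], the comparison of injective and lossy modes from [20], the pinning argument of [21], [22], and concentration of conditional entropy as in [23].

Section II embeds integer equations in an LDPC code. Section III applies the embedding to LWE and separates decoding with and without preprocessing. Section IV proves (1). Section V compares the result with expected polynomial-time decoding and states its limits.

## II. Integer Equations over the Binary Symmetric Channel

Logarithms are binary, and $H(\cdot)$ denotes entropy. LDPC means that row and column weights are bounded independently of the length. The noise $\mathbf e$ has independent Bernoulli$(p)$ entries, and the transmitted codeword $\mathbf c$ is uniform. Given $\mathbf e$, the received word is then a uniform word with syndrome $\mathbf{He}$. Thus decoding is equivalent to finding $\mathbf e$ from $\mathbf{He}$, and estimating a message bit $\ell\cdot\mathbf c$ is equivalent to estimating $\ell\cdot\mathbf e$.

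An *instance* consists of an integer matrix $A$ and a positive integer $D_j$ for each column. Let $L$ be an upper bound on its bit length. A *witness* is an integer vector $x$ with $Ax=0$, $|x_j|\le D_j$ for all $j$, and $x_1$ odd.

A *system* consists of a matrix $M$ with entries in $\{0,\pm1\}$, at most three of them nonzero in each row and column, and a set $T$ of columns. We call the rows equations and the columns variables, and write $\pi(t)=\sum_{v\in T}t_v \bmod 2$. A *unit solution* is a vector $z$ with entries in $\{0,\pm1\}$ such that $Mz=0$ and $\pi(z)=1$.

*Lemma 1:* From an instance one can compute in polynomial time a system with $|T|=1$ and integer matrices $\Lambda,\Psi$ with $A\Lambda=\Psi M$. For every integer vector $t$, the vector $x=\Lambda t$ satisfies $|x_j|\le 2D_j\|t\|_\infty$ and $x_1\equiv\pi(t) \pmod 2$. If the instance has a witness, the system has a unit solution.

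*Proof:* Substitute $x_j=\sum_{0\le b\le\log D_j}2^bt_{j,b}$ and let $T$ consist of $t_{1,0}$. A witness has an expansion with digits in $\{0,\pm1\}$. Let $s$ be the total number of digits. We rewrite the equations three times. Each time, the old equations are integer combinations of the new ones, and solutions with entries in $\{0,\pm1\}$ extend to such solutions.

First, in an equation $\sum_v a_vt_v=0$, write $a_v=\sum_{0\le b<B}2^ba_{v,b}$ with $a_{v,b}\in\{0,\pm1\}$. Replace the equation by

$$\textstyle\sum_v a_{v,b}t_v+c_b-2c_{b+1}=0,\qquad 0\le b<B,$$

where $c_0=c_B=0$ and every other $c_b$ is a sum of $s$ new variables. With weights $2^b$, these equations add up to the old one. For a solution with entries in $\{0,\pm1\}$, the carries $c_b$ are integers of absolute value at most $s$, so they can be represented.

Second, every equation now has the form $u_1+\dots+u_g=0$, where $g\le4s$ and each $u_i$ is a variable or its negative. Introduce variables $f_{ij}$ for $i<j$, and write $f_{ji}=-f_{ij}$ and $f_{ii}=0$. With further variables $P_{ij}$, replace the equation by

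$$P_{i0}=0,\qquad P_{ij}-P_{i,j-1}-f_{ij}=0,\qquad u_i-P_{ig}=0\qquad(1\le i,j\le g).$$

These add up to the old equation. To extend a solution, match the terms $u_i=1$ with the terms $u_j=-1$, set $f_{ij}=1$ for each matched pair, and use zero for all other pairs. For each $i$ at most one $f_{ij}$ is nonzero, so all $P_{ij}$ lie in $\{0,\pm1\}$.

Third, replace each variable with more than three occurrences by one copy per occurrence, and equate consecutive copies. The first copy stands for the original variable. ∎

The syndrome will report the values $(Mt)_Q$ of the equations $Q$ with occasional errors, all of them even. Accordingly, a *reading* is a pair $(t,y)$ of integer vectors with $y\equiv Mt\pmod 2$. Its *height* is $\max(\|t\|_\infty,\|y\|_\infty)$. An equation $Q$ is *faulty* if $y_Q\ne(Mt)_Q$. A random reading has *fault level* $\alpha$ if, for every set $U$ of equations, the probability that all of $U$ is faulty is at most $\alpha^{|U|}$.

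We say that a system $S'$ *refines* $S$ if it is computable from $S$ in polynomial time, is larger by at most an absolute constant factor, and each reading $(t',y')$ of $S'$ determines a reading $(t,y)$ of $S$ such that:

- $y$ is computable from $y'$ alone in polynomial time;
- $\pi(t)=\pi(t')$;
- the height grows by at most an absolute constant factor.

Finally, the *overlap* $\omega(z,z')$ is the number of variables at which both $z$ and $z'$ are nonzero. Our first refinement reduces faults, and our second reduces overlaps.

*Lemma 2:* Every system $S$ has a refinement $S'$ such that fault level $\alpha\le1$ in $S'$ gives fault level $2^{950}\alpha^{3/2}$ in $S$. Unit solutions of $S$ lift to unit solutions of $S'$, and lifting multiplies overlaps by $225$.

*Proof:* Let $\Gamma$ be the following graph on the pairs $(i,j)$, $1\le i,j\le15$. The vertices of row $i$ form a path starting at $(i,i)$, which we call a port. In addition, $(i,j)$ is joined to $(j,i)$ for $i\ne j$. The graph has $315$ edges and maximum degree three, and its ports have degree one.

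After any $f$ edges are deleted, all but at most $f$ ports lie in one component. To see this, discard one row touched by each deleted edge. The remaining rows are intact and pairwise joined.

Replace each variable by a copy of $\Gamma$, with a variable at each vertex and an equation $t'_a-t'_b=0$ on each edge. Replace each equation by five copies, each using its own port for each of its variables. The new set $T$ consists of the first ports of the old one. A unit solution is lifted by making it constant on each copy of $\Gamma$.

Consider a reading $(t',y')$ and the graph of a variable $v$. Each spanning tree defines integers $o_a$, with $o=0$ at the first port and $o_a-o_b=y'_{ab}$ on the tree edges. Choose a tree for which this equality fails on as few edges of $\Gamma$ as possible. If $f$ edges are faulty, it fails on at most $f$ edges, because one candidate tree extends a maximal forest of the nonfaulty edges.

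Hence $t'-o$ is constant across all but $2f$ edges, and takes a common value at all but $2f$ ports. Let $t_v$ be its most frequent value on the ports, and call the ports with other values bad. Since $y'$ is correct modulo 2, every value of $t'-o$ has the parity of $t'$ at the first port. So $\pi(t)=\pi(t')$.

For each copy $Q'$ of an equation $Q$, compute $y'_{Q'}-\sum_vM_{Qv}o_{a(v)}$, where $a(v)$ is the port of $v$ used by $Q'$. This is congruent to $(Mt)_Q$ modulo 2. It equals $(Mt)_Q$ unless $Q'$ is faulty or uses a bad port. Let $y_Q$ be the median of these five numbers.

If all equations in $U$ are faulty, at least $3|U|$ of their copies are faulty or use a bad port. So there are at least $3|U|/2$ faults among their copies and the edges belonging to their variables. These are at most $(5+3\cdot315)|U|=950|U|$ equations. A union bound over their subsets finishes the proof. ∎

*Lemma 3:* Let $\rho=2^{20}$. Every system $S$ has a refinement $S'$ such that fault level $\alpha$ in $S'$ gives fault level $6\rho^2\alpha$ in $S$. Unit solutions have random lifts. The overlap of independent lifts of $z$ and $z'$ is stochastically at most $80$ times a binomial variable with parameters $4\omega(z,z')$ and $1/\rho$.

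*Proof:* Replace each variable $v$ by $v_1,\dots,v_\rho$, and let $t_v$ be the sum of their values. The new set $T$ contains all copies of the old one.

For each occurrence of $v$ in an equation $Q$, introduce a $\rho\times\rho$ array of variables, and further variables $w_{v,Q,1},\dots,w_{v,Q,\rho}$. Require row $i$ of the array to sum to $v_i$, and column $j$ to sum to $w_{v,Q,j}$. Express each sum by a complete binary tree of depth $20$, with a variable at each node and an equation saying that a node is the sum of its children. Replace $Q$ by the $\rho$ equations $\sum_vM_{Qv}w_{v,Q,j}=0$.

Each old equation is a signed sum of its own group of at most $6\rho^2$ new equations. Let $y_Q$ be the same signed sum of entries of $y'$. It can be wrong only if the group contains a fault. The groups are disjoint, so a union bound gives the fault level.

To lift $z$, choose independent uniform indices $i(v)$ and $j(Q)$ for all variables and equations. In the array of $(v,Q)$, put $z_v$ at position $(i(v),j(Q))$ and zero elsewhere. Filling in the trees gives a unit solution.

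Two lifts can overlap only in variables arising from some $v$ with $z_vz'_v\ne0$. They overlap in the row trees of $v$ only if they chose the same $i(v)$, and this contributes at most $61$. They overlap in the remaining nodes of the column trees of $Q$ only if they chose the same $j(Q)$, and this contributes at most $60$. There are at most $4\omega(z,z')$ relevant indices, and they coincide independently with probability $1/\rho$. ∎

We now combine the lemmas and pass to a binary code.

*Theorem 1:* There are an absolute constant $p_0>0$ and an absolute positive integer $c$ with the following property. For each $0<p\le p_0$ there are $\eta>0$ and a polynomial-time map from instances to pairs $(\mathbf H,\ell)$, where $\mathbf H$ is an LDPC matrix and $\ell$ is a binary vector of bounded weight, such that for large $L$:

(a) Suppose the instance has a witness, and each entry of $\mathbf e$ is disclosed independently with probability $\eta$. Then no function of $\mathbf{He}$ and the disclosed positions and entries equals $\ell\cdot\mathbf e$ with probability above $0.52$.

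(b) For every instance, one can compute from $\mathbf{He}$ in polynomial time an integer vector $y$ such that, with probability at least $1-2^{-L}$, some integer vector $x$ satisfies

$$Ax=y,\qquad |x_j|\le L^cD_j\ \text{ for all } j,\qquad x_1\equiv\ell\cdot\mathbf e\pmod 2 .$$

*Proof:* **The system.** Let $S_0$ be the system of Lemma 1. Let $\nu\ge L^2$ be a fixed power of $L$ bounding its numbers of variables and equations. A round consists of applying Lemma 3 and then Lemma 2. After $J=\lceil2\log\nu\rceil$ rounds we have a system $S_J$ of size $\nu^{O(1)}$.

Put $\kappa=6\rho^22^{950}$. Passing back through one round changes the fault level from $\alpha$ to $\kappa\alpha^{3/2}$, which raises $\kappa^2\alpha$ to the power $3/2$. Since $(3/2)^J\ge\nu$,

$$\text{fault level }1/(2\kappa^2)\text{ in }S_J\text{ gives fault level }2^{-\nu}\text{ in }S_0. \qquad (2)$$

Put $\beta_0=1/18000$, and note that $18000=225\cdot80$. Suppose two unit solutions have overlap $\omega$, and their independent lifts through one round have overlap $\omega'$. For $0<\beta\le\beta_0$,

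$$\mathbb E\,e^{\beta\omega'}\le\Big(1+\frac{e^{18000\beta}-1}{\rho}\Big)^{4\omega}\le e^{144000\beta\omega/\rho}\le e^{\beta\omega/2}.$$

So the overlap $\omega_J$ of two independent lifts to $S_J$ of one unit solution of $S_0$ satisfies $\mathbb E\,e^{\beta_0\omega_J}\le e^{\beta_02^{-J}\nu}\le1.001$.

In $S_J$, the set $T$ consists of $\rho^J$ ports, each in at most two equations. Attach a complete binary tree with leaves $T$, again requiring each node to be the sum of its children. Call its root $v^*$. A lifted solution is nonzero at exactly one leaf, which is uniformly distributed, and it extends along the path from that leaf to $v^*$. Two independent such paths share at least $j$ internal nodes with probability at most $2^{1-j}$. Their overlap $\omega_T$ in internal nodes therefore satisfies $\mathbb E\,e^{\beta_0\omega_T}\le e^{\beta_0}/(2-e^{\beta_0})\le1.001$.

Lastly, replace each term $-t_v$ in an equation by a new variable $u$, and add the equation $u+t_v=0$. Each old equation is a signed sum of at most four new ones, and these groups are disjoint. So this step costs at most a factor of four in fault level, and also in overlap. Let $M^*$ be the resulting matrix, whose entries are $0$ and $1$.

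Fix $\beta=\beta_0/8$. If the instance has a witness, we have obtained a random vector $Z$ with entries in $\{0,\pm1\}$, $M^*Z=0$ and $Z_{v^*}=\pm1$. By the Cauchy–Schwarz inequality, an independent copy $Z'$ satisfies

$$\mathbb E\,e^{\beta\omega(Z,Z')}\le1.001. \qquad (3)$$

**The code.** Let $\mu=-\frac12\ln(1-2p)$, so that a Poisson variable of mean $\mu$ is odd with probability $p$. Put

$$K=\lceil(2/(\beta\mu))^{1/3}\rceil,\qquad\lambda=\mu K^3,$$

and define $\eta$ by $(1-\eta)^{K^3}=e^{-\beta/2}$. For small $p$ we have $2/\beta\le\lambda\le16/\beta$, while $K\to\infty$ as $p\to0$.

The code has a coordinate $(v,a)$ for each variable $v$ of $M^*$ and each $a\in\{1,\dots,K\}^3$. Assign a different component of $a$ to each equation containing $v$. Each equation $Q$ has a pool of $K$ checks. Check $j$ of this pool contains the coordinates $(v,a)$ for which $v$ occurs in $Q$ and the component assigned to $Q$ equals $j$. Columns have weight at most $3$, and rows at most $3K^2$. Let $\ell$ be the indicator of the $K^3$ coordinates of $v^*$.

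The noise can be generated as follows. Give each variable $v$ an independent Poisson$(\lambda)$ number $t_v$ of tokens, with independent uniform labels $a$. Let $e_{v,a}$ be the parity of the number of tokens of $v$ with label $a$. Then $\ell\cdot\mathbf e\equiv t_{v^*}\pmod 2$.

Each token marks one check in the pool of every equation containing its variable. Given $t$, the pool of $Q$ receives $(M^*t)_Q$ marks, and all marks are independent and uniform within their pools. A syndrome bit is the parity of the number of marks on its check.

**Part (b).** Let $y^*_Q$ be the number of unsatisfied checks in the pool of $Q$. Then $(t,y^*)$ is a reading. The equation $Q$ is faulty only if two of its marks coincide, which has probability at most $9\lambda^2/(2K)$.

An equation shares variables with at most six others. So any set $U$ contains at least $|U|/7$ equations with pairwise disjoint variables, and their faults are independent. The fault level is thus at most $(9\lambda^2/(2K))^{1/7}$. Choose $p_0$ so that this is at most $1/(8\kappa^2)$ whenever $p\le p_0$.

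Undo the removal of signs. Let $\sigma\in\{0,1\}$ be the parity of the sum of the reported values of the equations in the attached tree. Readings are exact modulo 2, so $t_{v^*}+\sigma$ has the parity of the sum of the leaves. Discard the tree and pass back through the $J$ rounds, obtaining a reading $(t^0,y^0)$ of $S_0$ with $\pi(t^0)\equiv\ell\cdot\mathbf e+\sigma$.

By (2), this reading has no fault except with probability $\nu2^{-\nu}$. Also $\Pr[t_v>\nu]\le e^\lambda2^{-\nu}$ for each $v$. If all $t_v\le\nu$, the height starts at no more than $3\nu$ and ends at no more than $\nu^{O(1)}$, with an absolute exponent. The total failure probability is $\nu^{O(1)}2^{-\nu}\le2^{-L}$.

Let $x$ be $\Lambda t^0$ with $\sigma$ added to its first entry. Let $y$ be $\Psi y^0$ plus $\sigma$ times the first column of $A$. Lemma 1 now gives (b).

**Part (a).** Let $O$ be the set of variables with at least one disclosed coordinate. Each variable lies outside $O$ independently with probability $e^{-\beta/2}$. Tokens of variables outside $O$ are seen only through their marks. Hence, given $O$ and $t$, the distribution of everything the predictor sees depends only on $(O,t_O,M^*t)$. It suffices to consider functions of this triple.

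Draw $Z$, then draw $O$ conditioned to avoid the support of $Z$. Independently, draw a vector $X$ of independent Poisson$(\lambda)$ variables. Write $Z=Z^+-Z^-$ in positive and negative parts, and put $t^\pm=X+Z^\pm$. The vectors $t^+$ and $t^-$ give the same triple, but have different parities at $v^*$. Any predictor is therefore right on exactly one of them.

Relative to the true distribution of $(O,t)$, the pair $(O,t^\pm)$ has density

$$\mathbb E_Z\Big[\prod_{v:\,Z_v\ne0}e^{\beta/2}\,\mathbf 1[v\notin O]\prod_{v:\,Z^\pm_v=1}\frac{t_v}{\lambda}\Big].$$

For fixed $Z$, the factors are independent and have mean one. Their second moments are $e^{\beta/2}$ and $1+1/\lambda\le e^{\beta/2}$, respectively. So the density has second moment at most $\mathbb E\,e^{\beta\omega(Z,Z')}$. By (3), both pairs are within total variation distance $\frac12\sqrt{0.001}<0.02$ of the true distribution. This proves (a). ∎

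## III. Decoding with and without Preprocessing

Let $k$ be a growing parameter and let $q$ be the least prime above $k^{5c+4}$. A *sample* is a pair $(B,\mathbf b)$, where $B$ is a uniform $k^2\times k$ matrix over $\mathbb Z_q$.

- In a *uniform* sample, $\mathbf b$ is uniform and independent of $B$.
- In a *planted* sample, $\mathbf b=B\mathbf s+\boldsymbol\xi\bmod q$. Here $\mathbf s$ is uniform, and the entries of $\boldsymbol\xi$ are independent centered Gaussians of variance $k$, rounded to integers.

A quantity is *negligible* if it is $k^{-\omega(1)}$.

**LWE assumption:** Every family of polynomial-size circuits has negligible advantage in distinguishing planted samples from uniform ones.

Regev [8, Theorem 1.1 and Section 4] proved the following for a prime modulus $q=k^{O(1)}$ and Gaussian noise of standard deviation above $\sqrt{2k/\pi}$. An efficient distinguisher yields an efficient quantum procedure that approximates the shortest vector length of every $k$-dimensional lattice within a factor $k^{O(1)}$. So if the assumption fails, polynomial-size quantum circuits solve this worst-case problem in infinitely many dimensions.

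Represent the entries of a sample by integers in $[0,q)$, and form the instance

$$B\mathbf s+\boldsymbol\xi-\tau\mathbf b-q\mathbf u=0,\qquad|\tau|\le1,\quad|s_j|\le q,\quad|\xi_i|\le k,\quad|u_i|\le2kq,$$

with unknowns $\tau,\mathbf s,\boldsymbol\xi,\mathbf u$, of which $\tau$ is the first. For large $k$ we may take $L=k^5$. We call the pair $(\mathbf H,\ell)$ given by Theorem 1 the *block* of the sample.

A planted sample has a witness with $\tau=1$, except with probability $2k^2e^{-k/2}$. Its bit $\ell\cdot\mathbf e$ is then hidden in the sense of Theorem 1(a). For a uniform sample the opposite holds.

*Lemma 4:* For large $k$, all but a fraction $2^{-k}$ of uniform samples admit a vector $\mathbf w\in\{0,1\}^{k^2}$ with $\mathbf w^tB\equiv0$ and $\mathbf w^t\mathbf b\equiv(q-1)/2\pmod q$. Given the sample and $\mathbf w$, the bit $\ell\cdot\mathbf e$ can be computed from $\mathbf{He}$ in polynomial time with error probability at most $2^{-L}$.

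*Proof:* Any two distinct nonzero binary vectors are linearly independent modulo $q$. So the vectors $\mathbf w^t(B,\mathbf b)$, $\mathbf w\ne0$, are uniform and pairwise independent. By Chebyshev's inequality, they all miss a given value with probability at most $q^{k+1}/(2^{k^2}-1)\le2^{-k}$.

Let $y$ and $x=(\tau,\mathbf s,\boldsymbol\xi,\mathbf u)$ be as in Theorem 1(b). Then

$$\mathbf w^ty\equiv\big(\mathbf w^t\boldsymbol\xi+\tau/2\big)-\tau q/2\pmod q.$$

The term in parentheses has absolute value at most $k^{5c+3}+k^{5c}<q/4$. Hence $\tau$, and with it $\ell\cdot\mathbf e$, is even exactly when $\mathbf w^ty$ is within $q/4$ of a multiple of $q$. ∎

*Theorem 2:* For every $0<p\le p_0$ there is a polynomial-time samplable ensemble of LDPC codes of length $k^{O(1)}$, each with a designated message bit, such that for large $k$:

(a) For all but a fraction $2^{-k}$ of the codes, polynomial-length advice depending only on the code lets a polynomial-time decoder recover the bit with error probability at most $2^{-k}$.

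(b) Under the LWE assumption, every polynomial-size circuit family that is given the code and the received word guesses the bit with only negligible advantage over $1/2$.

*Proof:* Take the direct sum of $k$ copies of the block of one uniform sample. Let the message bit be the sum of their $k$ designated bits. Part (a) follows from Lemma 4, since $k2^{-L}\le2^{-k}$.

Apply the same construction to a planted sample with a witness. Given its syndrome, each of the $k$ noise bits $\ell\cdot\mathbf e$ has expected absolute bias at most $0.04$. The copies are independent, so these biases multiply, and no predictor of the sum has advantage above $0.04^k$. A circuit violating (b) would therefore distinguish the two kinds of sample: build the code, simulate the channel, and test whether the guess is right. ∎

**Note**: The advice can be generated together with the code, as in [19]. Choose $\mathbf w$ at random with last entry $1$, choose all but the last row of $(B,\mathbf b)$ uniformly, and solve for the last row. By the leftover hash lemma, the result is statistically close to a uniform sample. Masking a plaintext bit with the message bit then gives a public-key scheme of McEliece type, with an LDPC public key and constant noise, that is secure under LWE.

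## IV. Average-Case Hardness for Asymptotically Good LDPC Codes

The codes of Section III protect only one bit, and they have many codewords of small weight. We now add checks until the whole codeword is determined. We stop at a point where it would not be determined if the planted and uniform samples were exchanged.

For a fixed matrix $\mathbf H$, let $\varphi(\mathbf H)=H(\mathbf e\mid\mathbf{He})$. Adding a row decreases $\varphi$ by an amount between $0$ and $1$. A *pin* is a check of weight one.

*Lemma 5:* Let $\mathbf H$ have $n$ columns, let $\theta>0$, and put

$$\zeta=2^{-\theta}+2\exp\Big(-\frac{\theta^2}{2n\log^2(1/p)}\Big).$$

(a) If $\varphi(\mathbf H)\ge2\theta$, every decoder succeeds with probability at most $\zeta$.

(b) Suppose $\varphi(\mathbf H)\le5\theta$ and the minimum distance is at least $\delta'n$. After adding $\lceil7\theta/\delta'\rceil$ pins at independent uniform positions, the average ML error probability is at most $\zeta$.

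*Proof:* Let $\iota(\mathbf e)=-\log\Pr[\mathbf e\mid\mathbf{He}]$, which has mean $\varphi(\mathbf H)$. Flipping one bit changes the probability of $\mathbf e$ by a factor of at most $1/p$. The same holds for the probability of its coset. So $\iota$ changes by at most $2\log(1/p)$, and McDiarmid's inequality gives $\Pr[|\iota-\varphi|\ge\theta]\le\zeta-2^{-\theta}$.

For (a), a decoder is right while $\iota\ge\theta$ with probability at most $2^{-\theta}$.

For (b), list the words of the coset with $\iota\le6\theta$. There are at most $2^{6\theta}$ of them. A wrong word agrees with $\mathbf e$ at all pins with probability at most $(1-\delta')^{7\theta/\delta'}\le2^{-7\theta}$. Selecting a listed word that matches the pins therefore fails with probability at most $\zeta$, and ML decoding does no worse. ∎

Fix $0<p\le p_0$, $0<R<1-H(p)$ and $0<\epsilon<1$. Choose $\gamma>0$ with $R+4\gamma<1-H(p)$ and $4\gamma\le H(p)$. We use two LDPC matrices with $N$ columns.

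- $\mathbf H_0$ has at most $\gamma N$ rows and minimum distance at least $\delta N$, for a constant $0<\delta\le\gamma$. Expander codes [24], shortened if necessary, provide such matrices in polynomial time for all large $N$.
- $\mathbf H_1$ is block diagonal, made of copies of a full-rank parity-check matrix of one fixed code. That code has length $n_0$, rate at least $R+4\gamma$, and ML error probability at most $\delta/4$. It exists because linear codes achieve the capacity of the BSC.

Their two syndromes determine the noise except with probability $2^{-\Omega(N)}$. Indeed, decoding the short codes leaves fewer than $\delta N/2$ errors except with that probability, and $\mathbf H_0$ determines these errors.

Let $W\ge k$ be a polynomial in $k$ exceeding the numbers of rows and columns of every block. Pad each block with zero columns to length $W$. Fix an integer $d$ with $(1-\delta/2)^{d/2}\le\eta$, and a multiple $a$ of $n_0$ with $a\ge4d/\delta$. Put

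$$m=W^{\lceil4/\epsilon\rceil},\qquad N=amW,\qquad n=N+2mW,\qquad\theta=\delta m/200.$$

Call a probability *tiny* if it is at most $\exp(-\Omega(m/W^2))$. The quantity $\zeta$ in Lemma 5 is tiny. Since $m/W^2=\Omega(n^{1-3\epsilon/4})$, a tiny probability is at most $2^{-n^{1-\epsilon}}$ for large $k$.

**Code Construction** (from $2m$ samples and an integer $r$)

1) Take $N$ coordinates, called the reservoir. Impose on them $\mathbf H_0$ and the first $r$ rows of $\mathbf H_1$.
2) For each sample, take $W$ new coordinates and impose the matrix of its block.
3) In each of the first $m$ blocks, also impose $\ell$ as a check.
4) For each block coordinate, add a *link*: a check on that coordinate and $d$ reservoir coordinates. The $2mWd$ reservoir coordinates are chosen uniformly without replacement.

The result is an LDPC matrix. The links use at most $\delta N/2$ reservoir coordinates. They force every nonzero codeword to be nonzero on the reservoir, so the minimum distance is at least $\delta N\ge\delta n/2$.

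In the ensemble $\mathcal E_0(r)$, the first $m$ samples are planted and the others are uniform. In $\mathcal E_1(r)$, the first $m$ are uniform and the others are planted. All samples are independent. Let $\Phi_i(r)$ be the mean of $\varphi$ over $\mathcal E_i(r)$.

Changing one sample changes $\varphi$ by at most $W$. Transposing two reservoir coordinates in step 4) changes it by at most $2$. Exposing the samples and then the link positions, Azuma's inequality shows that, in $\mathcal E_i(r)$,

$$|\varphi-\Phi_i(r)|\le\theta/2\quad\text{except with tiny probability.} \qquad (4)$$

Steps 2)–4) contribute at most $4mW\le\gamma N$ rows, so $\Phi_0(0)\ge NH(p)-2\gamma N>4\theta$. When all rows of $\mathbf H_1$ are present, the reservoir noise is determined except with probability $2^{-\Omega(N)}$, and the links determine the rest. Fano's inequality then gives $\Phi_0\le2$. From now on, let $r=r(k)$ be the largest value with $\Phi_0(r)\ge4\theta$. Thus

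$$4\theta\le\Phi_0(r)<4\theta+1. \qquad (5)$$

*Lemma 6:* For large $k$, we have $\Phi_1(r)\ge m/2$.

*Proof:* Let $Y$ consist of the samples, the links, and the syndrome bits from steps 1), 2) and 4). Let $P=(P_1,\dots,P_m)$ be the bits $\ell\cdot\mathbf e$ of the planted blocks, and let $U$ be those of the uniform blocks. Up to the order of the blocks, a decoder sees $(Y,P)$ in $\mathcal E_0(r)$ and $(Y,U)$ in $\mathcal E_1(r)$. Lemma 4 and Fano's inequality give $H(U\mid Y)=o(m)$. Therefore

$$\Phi_1(r)=H(\mathbf e\mid Y)-H(U\mid Y)\ge\sum_{i=1}^mH\big(P_i\mid Y,(P_j)_{j\ne i}\big)-o(m).$$

The conditional entropy of a bit is at least twice the error probability of its best predictor. So it suffices to show that no predictor finds $P_i$ from $Y$ and the other $P_j$ with probability above $0.52+o(1)$. We do this by showing that the links of block $i$ reveal no more than Theorem 1(a) allows.

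*Removing the block.* Delete from the matrix of $\mathcal E_0(r)$ the coordinates, checks and links of block $i$. Call the result $\mathbf H^-$, and the remaining noise $\mathbf e^-$. This lowers $\varphi$ by at most $W$. By (4) and (5), we have $\varphi(\mathbf H^-)\ge3\theta$ with probability $1-o(1)$. Fix the other samples and links so that this holds.

Let $F$ be the set of reservoir coordinates not used by the other links. The links of block $i$ use $g=dW$ distinct random elements of $F$. At a cost of $g^2/|F|=o(1)$ in total variation, we may take these elements to be independent and uniform.

*Making the masks independent.* Let $j_1,j_2,\dots$ be independent uniform elements of $F$, and put

$$V_t=(\mathbf H^-\mathbf e^-,j_1,e_{j_1},\dots,j_t,e_{j_t}),\qquad h_t=H(e_{j_{t+1}}\mid V_t,j_{t+1}).$$

The sequence $h_t$ is nonincreasing and lies in $[0,1]$. So some $t\le g^3$ satisfies $h_t-h_{t+g}\le1/g^2$. Give $V_t$ to the predictor, and use $j_{t+1},\dots,j_{t+g}$ as the link positions.

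Condition on $V_t$ and on these positions. The divergence of the joint distribution of the $g$ noise bits there from the product of their marginals has mean

$$gh_t-\sum_{s=0}^{g-1}h_{t+s}\le1/g.$$

By Pinsker's inequality, we may treat these bits as conditionally independent, at a further cost of $o(1)$. The sample and the noise of block $i$ are independent of everything in this step.

*Bounding their bias.* Let $\chi_j=\mathbb E[(-1)^{e_j}\mid V_t]$. Adding $t$ pins to $\mathbf H^-$ leaves $\varphi\ge3\theta-g^3\ge2\theta$. Apply Lemma 5(a) to the decoder that samples from the posterior distribution. It shows that, with probability $1-o(1)$ over $V_t$, two independent posterior draws of $\mathbf e^-$ differ with probability at least $1/2$.

When they differ, their sum is a nonzero codeword of $\mathbf H^-$. It has weight at least $\delta N$ on the reservoir, hence at least $\delta|F|/2$ on $F$. The two draws differ at $j$ with probability $(1-\chi_j^2)/2$. So the average of $\chi_j^2$ over $F$ is at most $1-\delta/2$, and the average of $|\chi_j|$ is at most $(1-\delta/2)^{1/2}$.

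*Applying Theorem 1.* A link reports one noise bit of block $i$ plus a mask, namely the sum of $d$ reservoir bits. The mask has bias $\prod\chi_j$, the product being over its $d$ positions. It can be generated as a known constant with probability $\prod|\chi_j|$, and as a fair coin otherwise. Tell the predictor which case occurred for each link. In the first case it learns the noise bit, and in the second it learns nothing.

Given $V_t$, and averaging over the positions, the first case occurs independently for each link with a common probability of at most $(1-\delta/2)^{d/2}\le\eta$. The planted sample has a witness with probability $1-o(1)$. Theorem 1(a) now bounds the success probability by $0.52+o(1)$. ∎

We can now prove (1).

*Theorem 3:* Let $0<p\le p_0$, $0<R<1-H(p)$ and $0<\epsilon<1$. For all large $k$ there is an ensemble of binary parity-check matrices of length $n$, with $k\le n\le k^{O(1)}$, that can be sampled in polynomial time given an integer $r(k)\le n$ and has the following properties.

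(a) Every matrix has bounded row and column weights, and its code has rate at least $R$ and minimum distance $\Omega(n)$. The constants depend only on $p$ and $R$.

(b) The ML block error probability on the BSC with flipping probability $p$, averaged over the ensemble, is at most $2^{-n^{1-\epsilon}}$.

(c) Under the LWE assumption, every polynomial-size circuit family that is given the matrix and the received word outputs the transmitted codeword with negligible probability. The probability is over the matrix, the codeword and the noise.

*Proof:* Obtain $\mathcal C_i$ from $\mathcal E_i(r)$ by adding $\lceil14\theta/\delta\rceil\le m/10$ pins at independent uniform positions and discarding repeated pins. The ensemble of the theorem is $\mathcal C_0$.

We have already checked the weights and the distance. There are at most $(1-R-3\gamma)N+4mW+m/10$ rows. Since $\gamma N\ge4mW$, the dimension is at least $Rn$. This proves (a).

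By (4) and (5), a matrix from $\mathcal E_0(r)$ has $\varphi\le5\theta$ except with tiny probability. Lemma 5(b), with $\delta'=\delta/2$, gives (b).

By Lemma 6 and (4), a matrix from $\mathcal C_1$ has $\varphi\ge m/2-\theta/2-m/10\ge2\theta$ except with tiny probability. By Lemma 5(a), every decoder, efficient or not, succeeds on $\mathcal C_1$ with tiny probability.

Suppose a polynomial-size decoder succeeds on $\mathcal C_0$ with probability $s(k)$. Given $2m$ samples, carry out the construction, add the pins, simulate the channel, and accept if the decoder is right. This test accepts with probability $s(k)$ when the first $m$ samples are planted and the rest are uniform. It accepts with probability at most $2^{-n^{1-\epsilon}}$ when the two kinds are exchanged.

Change the samples one at a time. Some step distinguishes a planted sample from a uniform one with advantage at least $(s(k)-2^{-n^{1-\epsilon}})/(2m)$. Since $m$ is polynomial in $k$, the LWE assumption makes $s(k)$ negligible. ∎

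## V. Easy and Hard LDPC Codes: A Contrast

The expected complexity studied in [5] is that of an exact ML decoder on the output of the channel. Theorem 3 applies to it directly.

*Corollary 1:* Assume LWE. Fix an exact ML algorithm that takes the parity-check matrix as an input, and a polynomial $f$. In the ensemble of Theorem 3, only a negligible fraction of the codes are decoded by this algorithm in expected time at most $f(n)$.

*Proof:* Let $\psi$ be that fraction, and stop the algorithm after $2f(n)$ steps. By Markov's inequality and Theorem 3(b), the stopped algorithm finds the transmitted codeword with probability at least $\psi/2-2^{-n^{1-\epsilon}}$. Now apply Theorem 3(c). ∎

The order of the quantifiers is therefore essential. If the degrees are fixed first and $p$ is then made small, every LDPC code has exact ML decoding in expected linear time [6]. If a small $p$ is fixed first, then under LWE there are constant degrees at which good and reliable codes have no efficient decoder without preprocessing.

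The result has several limits. The constant $p_0$ given by the proof is extremely small, and we obtain nothing for larger $p$ or for the Gaussian channel. The codes of Theorem 3 are tuned to the given $p$, and we do not know how to compute $r(k)$ efficiently. They are not uniformly random codes or standard regular LDPC codes, so the theorem does not reduce LWE to LPN. Finally, the separation in Theorem 2 concerns one message bit. We do not know whether preprocessing makes the whole codeword in Theorem 3 efficiently decodable.
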